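\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spanR}{\operatorname{span}}
\newcommand{\defi}{\stackrel{\text{\tiny def}}{=}}

\title{The Constrained Generalized Discrete-Time Riccati Equation:\\
A Short Proof of the Order Reduction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Ntogramatzidis and Ferrante on the constrained generalized discrete-time algebraic Riccati equation with positive semidefinite Popov matrix. The theorem splits every symmetric solution into a fixed matrix, computed from the data, and a remainder. The remainder, when present, is parameterized by the solutions of a symmetric Stein equation or of a standard Riccati equation with non-singular closed-loop matrix. The original proof uses two reductions, one for a singular state matrix and one for a singular input weight. We obtain both, with their converses, from one substitution, by choosing suitably the feedback that removes the cross weight.
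\end{abstract}

\section{Introduction}

We study the symmetric matrices $X\in\real^{n\times n}$ that satisfy
\begin{gather}
X=A^\top XA-(A^\top XB+S)(R+B^\top XB)^\dagger(B^\top XA+S^\top)+Q, \label{gdare}\\
\ker(R+B^\top XB)\subseteq\ker(A^\top XB+S). \label{con}
\end{gather}
The dagger stands for the Moore--Penrose inverse. The only assumption on the data $A,Q\in\real^{n\times n}$, $B,S\in\real^{n\times m}$ and $R\in\real^{m\times m}$, in force throughout, is
\begin{equation}\label{popov}
\Pi\defi\begin{bmatrix}Q&S\\ S^\top&R\end{bmatrix}=\Pi^\top\ge 0 .
\end{equation}
We call $\Pi$ the \emph{Popov matrix} and $\Sigma=(A,B;\Pi)$ a \emph{Popov triple}. The pair (\ref{gdare}--\ref{con}) is the \emph{constrained generalized discrete-time algebraic Riccati equation}, CGDARE($\Sigma$), of linear-quadratic control \cite{FN-LQ}. Requiring $R+B^\top XB$ to be invertible gives the standard equation, or DARE.

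Lowering the order of a discrete-time Riccati equation is an old idea. For the difference equation it rests on the constant directions studied by Rappaport \cite{Rap}, Gevers and Kailath \cite{GK}, and Clements and Anderson \cite{CA}; the last of these papers allows singular matrices and cross weights, and removes both states and inputs. Hansson and Hagander \cite{HH} decomposed the generalized algebraic equation in order to find its stabilizing solution. The whole solution set of a DARE was reduced iteratively by Ferrante \cite{Fer}, and without iteration by Ferrante and Wimmer \cite{FW}. For the CGDARE, a reduction that starts from a known solution is given in \cite{FN-GRDE}.

Ntogramatzidis and Ferrante \cite{NF} proved that the whole solution set of CGDARE($\Sigma$), indefinite solutions included, can be reduced using the data alone. After at most $n$ steps one reaches the unique solution, a symmetric Stein equation, or a DARE whose closed-loop matrices are non-singular.\footnote{All references to statements and proofs in \cite{NF} are to the arXiv version.} Their proof first removes $S$ with the feedback $-R^\dagger S^\top$. It then alternates between two reductions, one for singular $A-BR^\dagger S^\top$ and one for singular $R$. Each has its own block computation and needs a converse, which for the second reduction is only sketched. The regularity of the final equation is deduced from the inclusion $\ker(R+B^\top XB)\subseteq\ker R$, imported from \cite{FN-LQ}.

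The aim of this paper is a simpler proof of the same theorem. The cross weight is removed by \emph{every} feedback $H$ with $RH=-S^\top$, and there are many of these when $R$ is singular. We choose one for which $A+BH$ vanishes on the directions to be eliminated. The Riccati equation then displays the form of its solutions, and substituting this form gives the reduced equation. In this way the two reductions become one, no converse is left to prove, and the imported inclusion becomes a corollary.

The theorem and the formulas for the reduced data belong to \cite{NF}, and the scheme of subtracting a constant term and iterating goes back at least to \cite{Fer}. Feedback invariance of Riccati equations is classical, see e.g.\ \cite{IOW}, and we prove the version that we need. Our contribution is the proof obtained from this choice of feedback.

\section{Problem formulation and preliminaries}

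We keep the notation of \cite{NF}. For symmetric $X$, let
\[
R_X\defi R+B^\top XB,\qquad S_X\defi A^\top XB+S,\qquad A_X\defi A-BR_X^\dagger S_X^\top ,
\]
the last being the \emph{closed-loop matrix}, and let
\[
A_0\defi A-BR^\dagger S^\top,\qquad Q_0\defi Q-SR^\dagger S^\top .
\]
Solutions are always symmetric, and their existence is never assumed. An equation of order zero has exactly one solution, the empty matrix.

The problem is to pass from CGDARE($\Sigma$) to an equation in which $A_0$ and $R$ are non-singular, or from which the input has disappeared. The directions that we eliminate lie in the subspace
\begin{equation}\label{N}
\gN\defi\{x\in\real^n:\ A_0x\in B\ker R\}.
\end{equation}
It contains $\ker A_0$, and it equals $A_0^{-1}B\ker R$ when $A_0$ is invertible. These are the two subspaces used in \cite{NF}. They are of the same kind as the one-step constant directions of \cite{Rap,CA}.

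\section{Mathematical preliminaries}

The columns of $I-P^\dagger P$ lie in $\ker P$ for every matrix $P$. Hence
\begin{equation}\label{fact}
\ker P\subseteq\ker M\quad\Longrightarrow\quad MP^\dagger P=M .
\end{equation}
If $Ru=0$, the quadratic form of $\Pi\ge0$ vanishes at $\left[\begin{smallmatrix}0\\ u\end{smallmatrix}\right]$, so this vector is in $\ker\Pi$ and $Su=0$. By \eqref{fact}, $SR^\dagger R=S$. Thus $H=-R^\dagger S^\top$ is one solution of $RH=-S^\top$. The following lemma holds for all of them.

\begin{lemma}\label{lem}
Let $RH=-S^\top$ and $F\defi A+BH$. Then $Q_0\ge0$, and CGDARE($\Sigma$) has the same solutions as
\begin{equation}\label{fb}
X=Q_0+F^\top\bigl(X-XBR_X^\dagger B^\top X\bigr)F,\qquad \ker R_X\subseteq\ker(F^\top XB).
\end{equation}
\end{lemma}

\begin{proof}
From $S=-H^\top R$ we get
\begin{equation}\label{two}
Q_0=Q-H^\top RH=\begin{bmatrix}I\\ H\end{bmatrix}^{\!\top}\Pi\begin{bmatrix}I\\ H\end{bmatrix}\ge0,
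\qquad F^\top XB=S_X+H^\top R_X .
\end{equation}
So $F^\top XB$ and $S_X$ agree on $\ker R_X$, and the two constraints are equivalent. When they hold, $S_XR_X^\dagger R_X=S_X$ by \eqref{fact}. With $Z\defi S_XH+H^\top S_X^\top+H^\top R_XH$, the identities \eqref{two} then give
\[
Q_0+F^\top XF=Q+A^\top XA+Z,\qquad
F^\top XBR_X^\dagger B^\top XF=S_XR_X^\dagger S_X^\top+Z .
\]
Subtracting, we see that the equations in \eqref{gdare} and \eqref{fb} have the same right-hand side.
\end{proof}

\section{Main results}

\subsection{Reduction corresponding to a subspace of $\gN$}

Our first result contains both reduction theorems of \cite{NF}.

\begin{theorem}\label{step}
Let $\Sigma$ satisfy \eqref{popov}, and let $V=[\,V_1\ \ V_2\,]$ be an orthogonal matrix with $\ima V_2\subseteq\gN$. Put $C\defi A_0V_1$ and define $\Sigma_1=(A_1,B_1;\Pi_1)$ by
\[
A_1\defi V_1^\top C,\qquad B_1\defi V_1^\top B,\qquad
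\Pi_1=\begin{bmatrix}Q_1&S_1\\ S_1^\top&R_1\end{bmatrix}
\defi\begin{bmatrix}C^\top\\ B^\top\end{bmatrix}Q_0\begin{bmatrix}C&B\end{bmatrix}
+\begin{bmatrix}0&0\\ 0&R\end{bmatrix}.
\]
Then $\Pi_1\ge0$, and the solutions of CGDARE($\Sigma$) are exactly the matrices
\begin{equation}\label{form}
X=Q_0+V_1\Delta_1V_1^\top
\end{equation}
in which $\Delta_1$ is a solution of CGDARE($\Sigma_1$).
\end{theorem}

\begin{proof}
We have $\Pi_1\ge0$ because $Q_0\ge0$ and $R\ge0$. Since $\ima V_2\subseteq\gN$, there is a matrix $J$ with
\begin{equation}\label{J}
RJ=0,\qquad BJ=-A_0V_2 .
\end{equation}
Apply Lemma~\ref{lem} with $H=-R^\dagger S^\top+JV_2^\top$, for which
\[
F=A_0-A_0V_2V_2^\top=CV_1^\top .
\]
As $V_1$ has full column rank, \eqref{fb} reads
\begin{equation}\label{key}
X=Q_0+V_1\bigl(C^\top XC-C^\top XBR_X^\dagger B^\top XC\bigr)V_1^\top,\qquad
\ker R_X\subseteq\ker(C^\top XB).
\end{equation}
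Every solution therefore has the form \eqref{form} with $\Delta_1$ symmetric. For any $X$ of this form,
\begin{equation}\label{sub}
\begin{gathered}
C^\top XC=Q_1+A_1^\top\Delta_1A_1,\qquad C^\top XB=S_1+A_1^\top\Delta_1B_1,\\
R_X=R_1+B_1^\top\Delta_1B_1 .
\end{gathered}
\end{equation}
Such an $X$ satisfies \eqref{key} if and only if $\Delta_1$ equals the matrix between $V_1$ and $V_1^\top$ and the kernel inclusion holds. By \eqref{sub}, these two conditions are CGDARE($\Sigma_1$).
\end{proof}

The matrix $V_1$ may have no columns. In that case $F=0$, and the only solution is $Q_0$.

\begin{remark}\label{match}
The choice $\ima V_2=\ker A_0$ gives \cite[Theorem~1 and Corollary~1]{NF}. For invertible $A_0$, the choice $\ima V_2=A_0^{-1}B\ker R$ gives \cite[Theorem~2 and Corollary~2]{NF}. In both cases $\Sigma_1$ is the triple defined there. If $X_{ij}=V_i^\top XV_j$ and $Q_{ij}=V_i^\top Q_0V_j$, then \eqref{form} says that $X_{12}=Q_{12}$, $X_{22}=Q_{22}$ and $X_{11}=Q_{11}+\Delta_1$, which is how those theorems are stated.
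\end{remark}

\subsection{Reduction to a regular or a linear equation}

It remains to identify the equations that Theorem~\ref{step} cannot make smaller.

\begin{proposition}\label{last}
Let $n\ge1$ and $\gN=\{0\}$. Then $A_0$ is non-singular and $B\ker R=\{0\}$. Moreover:
\begin{description}
\item[(i)] If $R=0$, then CGDARE($\Sigma$) is the symmetric Stein equation $X=A_0^\top XA_0+Q_0$.
\item[(ii)] If $R\neq0$, let the columns of $\Omega$ be an orthonormal basis of $\ima R$, and put $\hat B\defi B\Omega$ and $\hat R\defi\Omega^\top R\Omega>0$. Then CGDARE($\Sigma$) has the same solutions as the DARE
\begin{equation}\label{dare}
X=A_0^\top XA_0-A_0^\top X\hat B(\hat R+\hat B^\top X\hat B)^{-1}\hat B^\top XA_0+Q_0,
\end{equation}
and every solution of this DARE has a non-singular closed-loop matrix.
\end{description}
\end{proposition}

\begin{proof}
Since $\ker A_0\subseteq\gN$, the matrix $A_0$ is invertible, and then $B\ker R=A_0\gN=\{0\}$. We use \eqref{fb} with $F=A_0$. If $R=0$, then $B=0$, which proves (i).

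For (ii), put $\hat R_X\defi\hat R+\hat B^\top X\hat B$. We have $B=\hat B\Omega^\top$ and $R_X=\Omega\hat R_X\Omega^\top$, hence $R_X^\dagger=\Omega\hat R_X^\dagger\Omega^\top$. So \eqref{fb} is \eqref{dare} with $\hat R_X^\dagger$ in place of the inverse, subject to $\ker\hat R_X\subseteq\ker(A_0^\top X\hat B)$. This constraint holds if $\hat R_X$ is invertible. Conversely, if it holds and $\hat R_Xu=0$, then $X\hat Bu=0$, so $\hat Ru=0$ and $u=0$. The two equations thus have the same solutions. Finally, the identity $\det(I-MN)=\det(I-NM)$ shows that the closed-loop matrix $(I-\hat B\hat R_X^{-1}\hat B^\top X)A_0$ has determinant $\det(\hat R_X^{-1}\hat R)\det A_0\ne0$.
\end{proof}

The decomposition theorem of \cite{NF} now follows by induction.

\begin{theorem}[Ntogramatzidis and Ferrante]\label{main}
Let $\Sigma$ satisfy \eqref{popov}. At most $n$ applications of Theorem~\ref{step} produce, from the data alone, a matrix $X_0=X_0^\top\ge0$ and a matrix $W\in\real^{n\times p}$ with orthonormal columns such that the solutions of CGDARE($\Sigma$) are exactly the matrices
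\[
X=X_0+W\Delta W^\top ,
\]
where one of the following holds:
\begin{description}
\item[(a)] $p=0$, so that $X_0$ is the unique solution;
\item[(b)] $\Delta$ ranges over the solutions of a symmetric Stein equation of order $p$;
\item[(c)] $\Delta$ ranges over the solutions of a DARE of order $p$ of the form \eqref{dare}, with non-singular state matrix and positive definite input weight, and all these solutions have non-singular closed-loop matrices.
\end{description}
Moreover, $p<n$ unless $A_0$ is non-singular and $B\ker R=\{0\}$.
\end{theorem}

\begin{proof}
We use induction on $n$, the case $n=0$ being (a). If $\gN=\{0\}$, take $X_0=0$ and $W=I$, and apply Proposition~\ref{last}. Otherwise apply Theorem~\ref{step} with $\ima V_2$ any non-zero subspace of $\gN$. The triple $\Sigma_1$ satisfies \eqref{popov} and has smaller order, so the induction hypothesis provides matrices $X_0'$ and $W'$ for it. Take
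\begin{equation}\label{rec}
X_0=Q_0+V_1X_0'V_1^\top,\qquad W=V_1W' .
\end{equation}
The claim follows from \eqref{form}.
\end{proof}

The recursion \eqref{rec} is the explicit expression of the common addend. If at each step we select $\ker A_0$ when it is non-zero, and $\gN$ otherwise, we obtain precisely the procedure of \cite[Remark~2]{NF}, which stops when neither of its two reductions applies. We may also select $\gN$ every time. The matrix $J$ serves only in the proof and need not be computed.

\subsection{Consequences for $R_X$ and the closed-loop matrix}

The proof of the main theorem is complete. We now recover the accompanying statements of \cite{NF}, beginning with the inclusion taken there from \cite{FN-LQ}. It implies \cite[Proposition~1]{NF}, namely that $R_X$ is non-singular whenever $R$ is.

\begin{corollary}\label{ker}
Every solution $X$ of CGDARE($\Sigma$) satisfies $\ker R_X\subseteq\ker R$.
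\end{corollary}

\begin{proof}
Let $\bar B$ and $\bar R$ belong to the last triple constructed in Theorem~\ref{main}. Repeated use of \eqref{sub} gives $R_X=\bar R+\bar B^\top\Delta\bar B$. In cases (a) and (b) this is $\bar R$. In case (c) it is $\Omega\hat R_\Delta\Omega^\top$, with $\hat R_\Delta$ invertible and $\ima\Omega=\ima\bar R$. Hence $\ker R_X=\ker\bar R$. Each step adds a positive semidefinite matrix to the input weight, so $\bar R\ge R\ge0$ and $\ker\bar R\subseteq\ker R$.
\end{proof}

\begin{proposition}\label{loop}
In the setting of Theorem~\ref{step}, let $X$ and $\Delta_1$ be corresponding solutions, and let $A_{\Delta_1}$ be the closed-loop matrix of $\Delta_1$ for $\Sigma_1$. Let $J$ satisfy \eqref{J} and put $G_X\defi I-R_X^\dagger R_X$. Then
\[
V_1^\top A_XV_1=A_{\Delta_1},\qquad A_XV_2=-BG_XJ .
\]
\end{proposition}

\begin{proof}
Take $H$ and $F$ as in the proof of Theorem~\ref{step}. By \eqref{two}, $S_X^\top=B^\top XF-R_XH$, so $A_X=F-BR_X^\dagger B^\top XF-BG_XH$. The matrix $G_X$ projects orthogonally onto $\ker R_X$, and $\ima R^\dagger=(\ker R)^\perp$, so $G_XR^\dagger=0$ by Corollary~\ref{ker}. Therefore
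\[
A_X=\bigl(C-BR_X^\dagger B^\top XC\bigr)V_1^\top-BG_XJV_2^\top .
\]
Both claims follow from this formula and \eqref{sub}.
\end{proof}

When $\ima V_2=\ker A_0$ we can take $J=0$, and we obtain \cite[Proposition~2]{NF}. In general the term $BG_XJ$ can be non-zero, which accounts for the loss of block triangularity observed in \cite[Remark~1]{NF}.

\begin{remark}
It is also noted in \cite[Section~4.2]{NF} that the matrix inverted in \eqref{dare} is positive definite. As it is invertible and equals $\Omega^\top R_X\Omega$, it suffices to recall the usual frequency-domain argument that $R_X\ge0$ for every solution $X$. Given $v\in\real^m$, choose a complex $z$ with $|z|=1$ that is not an eigenvalue of $A_X$. Put $x=(zI-A_X)^{-1}Bv$ and $u=v-R_X^\dagger S_X^\top x$, so that $Ax+Bu=zx$. Completing the square with (\ref{gdare}--\ref{con}) gives
\[
v^\top R_Xv=\begin{bmatrix}x\\ u\end{bmatrix}^{*}\Pi\begin{bmatrix}x\\ u\end{bmatrix}+(Ax+Bu)^*X(Ax+Bu)-x^*Xx\ge0,
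\]
because the last two terms cancel.
\end{remark}

\section{Numerical examples}

Each of the two examples in \cite[Section~5]{NF} is solved there with two successive reductions. One step along $\gN$ suffices. We write $e_1,e_2,e_3$ for the standard basis of $\real^3$.

\begin{example}
Let $R=0$, $S=0$, $Q=\diag(1,0,0)$ and
\[
A=\begin{bmatrix}0&-4&0\\ 0&3&0\\ 0&0&-1\end{bmatrix},\qquad
B=\begin{bmatrix}0&-1\\ 3&0\\ 0&0\end{bmatrix}.
\]
Here $\ker A_0=\spanR\{e_1\}$, whereas $\gN=\spanR\{e_1,e_2\}$. Take $V_1=e_3$ and $V_2=[\,e_1\ \ e_2\,]$. The matrix $J=\left[\begin{smallmatrix}0&-1\\ 0&-4\end{smallmatrix}\right]$ satisfies \eqref{J} and gives $F=\diag(0,0,-1)$. We find $A_1=-1$, $B_1=0$, $S_1=0$ and $Q_1=0$. The reduced equation is $\Delta_1=\Delta_1$, and its constraint holds trivially. The solutions are therefore $X=\diag(1,0,\xi)$ with $\xi\in\real$.
\end{example}

\begin{example}
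Let $R=0$, $S=0$, $Q=\diag(3,0,16)$ and
\[
A=\begin{bmatrix}4&0&0\\ -3&0&0\\ 0&0&-3\end{bmatrix},\qquad
B=\begin{bmatrix}3&-5\\ 1&1\\ 0&0\end{bmatrix}.
\]
Again $\gN=\spanR\{e_1,e_2\}$, and $V_1=e_3$ gives $A_1=-3$, $B_1=0$, $S_1=0$ and $Q_1=144$. The reduced equation is $\Delta_1=9\Delta_1+144$. Thus $\Delta_1=-18$, and $X=\diag(3,0,-2)$ is the unique solution.
\end{example}

\section*{Concluding remarks}

A feedback with values in $\ker R$ leaves the solutions of the constrained equation unchanged, and it can be chosen to turn any subspace of $\gN$ into null directions of the state matrix. The reduction for a singular input weight is therefore the reduction for a singular state matrix, applied after such a feedback. For a positive semidefinite Popov matrix, this observation and the elementary case $\gN=\{0\}$ yield the full decomposition theorem.

\begin{thebibliography}{99}

\bibitem{CA}
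D.~J. Clements and B.~D.~O. Anderson,
Linear-quadratic discrete-time control and constant directions,
\emph{Automatica} 13 (1977), 255--264.

\bibitem{Fer}
A. Ferrante,
On the structure of the solutions of discrete-time algebraic Riccati equation with singular closed-loop matrix,
\emph{IEEE Trans. Automat. Control} 49 (2004), 2049--2054.

\bibitem{FN-LQ}
A. Ferrante and L. Ntogramatzidis,
The generalised discrete algebraic Riccati equation in linear-quadratic optimal control,
\emph{Automatica} 49 (2013), 471--478; arXiv:1201.3704.

\bibitem{FN-GRDE}
A. Ferrante and L. Ntogramatzidis,
A reduction technique for generalised Riccati difference equations,
arXiv:1305.5311 (2013).

\bibitem{FW}
A. Ferrante and H.~K. Wimmer,
Order reduction of discrete-time algebraic Riccati equations with singular closed loop matrix,
\emph{Operators and Matrices} 1 (2007), 61--70.

\bibitem{GK}
M. Gevers and T. Kailath,
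Constant, predictable and degenerate directions of the discrete-time Riccati equation,
\emph{Automatica} 9 (1973), 699--711.

\bibitem{HH}
A. Hansson and P. Hagander,
How to decompose semi-definite discrete-time algebraic Riccati equations,
\emph{European Journal of Control} 5 (1999), 245--258.

\bibitem{IOW}
V. Ionescu, C. Oar\u{a} and M. Weiss,
\emph{Generalized Riccati Theory and Robust Control: A Popov Function Approach},
Wiley, 1999.

\bibitem{NF}
L. Ntogramatzidis and A. Ferrante,
The discrete-time generalized algebraic Riccati equation: order reduction and solutions' structure,
\emph{Systems \& Control Letters} 75 (2015), 84--93; arXiv:1409.6409.

\bibitem{Rap}
D. Rappaport,
Constant directions of the Riccati equation,
\emph{Automatica} 8 (1972), 175--186.

\end{thebibliography}

\end{document}
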